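\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Aset}{\mathcal{A}}

\title{Where Does Sandwich Profit Come From?\\
A Short Proof of the Leakage Threshold\\ for Fee-Free Constant-Product Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a private mempool leaks the direction of a swap, its slippage
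tolerance, and an interval containing its size. For a fee-free constant-product
pool, Lin, Li, and Lai proved that the lower end of the interval determines
which front-runs never make the swap revert, which of these is best, and whether
it is sure to cover a fixed cost. Their proof computes the attacker's profit as
a rational function, differentiates it in both variables, and simplifies it on
the boundary of the feasible set. Is this computation needed? We prove the full
theorem without it and without any derivative. The attacker returns every token
it bought, so the victim's output determines the final state of the pool, and
with it the profit. This known accounting identity gives the optimal front-run
and its value, once one notes that a larger victim leaves a better pool to sell
into. The argument extends to fee-free, continuously differentiable, strictly
convex trading curves with a log-convex marginal rate. Among such curves,
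log-convexity is exactly the condition under which the lower end always decides
feasibility.
\end{abstract}

\begin{quote}
\itshape
``Deliver all things in number and weight; and put all in writing that thou
givest out, or receivest in.''
\par\hfill -- Ecclesiasticus 42:7 (King James Version)
\end{quote}

\section{Introduction}

A victim is about to sell $q$ units of a token to a pool, and an attacker knows
only that $q$ lies in $[\ell,u]$. How much can the attacker be sure to gain by
trading just before and just after the victim? Lin, Li, and Lai \cite{LLL26}
found the exact answer for a fee-free constant-product pool. We give a simpler
proof of their theorem.

The pool starts with reserves $(X,Y)$. The victim pays token $X$ for token $Y$
and cancels if it would lose more than a fraction $\tau\in(0,1)$ of its output.
Everything but $q$ is public. The attacker first buys $Y$ with $a$ units of $X$
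(the \emph{front-run}), and after the victim's swap it sells all that it bought
(the \emph{unwind}). A front-run is \emph{robustly admissible} if no victim with
size in $[\ell,u]$ cancels.

The main theorem says that only $\ell$ matters.

\begin{maintheorem}[Admissibility, value, and threshold \cite{LLL26}]
In a fee-free constant-product pool, let the leaked interval be $[\ell,u]$ with
$\ell>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A front-run is robustly admissible exactly when it is at most an explicit
bound $a_{\max}$, determined by $X$, $\tau$, and $\ell$.
\item Among these front-runs, $a_{\max}$ alone maximizes the profit at each
size, the expected profit, and the worst-case profit. It guarantees the gross
profit $\tau\ell(X+\ell)/(X+\tau\ell)$.
\item Some robustly admissible front-run earns more than a given cost $c\ge0$
at all sizes in $[\ell,u]$ exactly when $\ell>\lambda_c$, for an explicit
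$\lambda_c$ determined by $X$, $\tau$, and $c$.
\end{enumerate}
\end{maintheorem}

Theorems~\ref{thm:adm}--\ref{thm:thr} and Corollary~\ref{cor:perfect} give the
formulas and also treat intervals $(0,u]$.

Most of the original proof goes into part (ii), through the explicit profit
function. We never compute that function. Since the attacker ends with no token
$Y$, the pool ends with $Y-v$, where $v$ is the victim's output. The invariant
then says how much $X$ is left in the pool, and the attacker has gained the
rest:
\[
\text{profit}=X+q-\frac{XY}{Y-v}.
\]
A larger front-run lowers $v$, so it raises the profit. A larger victim leaves
more $X$ and less $Y$ in the pool, so the same unwind fetches more. The
guaranteed profit is therefore that of the largest front-run against the
smallest victim. There $v$ is the least output the victim accepts, and
substituting it gives the value. The identity itself is due to Kulkarni,
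Diamandis, and Chitra \cite{KDC22}; we rederive it in two sentences.

For completeness we also prove the second result of \cite{LLL26}, by a
condensed form of their outbidding argument.

\begin{maintheorem}[Execution auction \cite{LLL26}]
In the same pool, let at least two symmetric risk-neutral traders bid in a
first-price auction for the right to place a robustly admissible sandwich. Let
$R$ be the expected profit of $a_{\max}$ less the cost $c$. In any pure-strategy
perfect Bayesian equilibrium, the winner uses $a_{\max}$ and pays $R$ if $R>0$,
and nobody attacks if $R<0$.
\end{maintheorem}

Theorem~B is stated in full as Theorem~\ref{thm:pbe}. Our treatment of the
profit uses only the convexity of the trading curve, so it also bears on the
question in \cite{LLL26} of which monotonicity properties hold for other pools.
Proposition~\ref{prop:general} answers it for fee-free, continuously
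differentiable, strictly convex curves. The proofs of Theorems~A and~B do not
depend on this extension.

\section{Related Work}

The closest work is that of Lin, Li, and Lai \cite{LLL26}. The model and the
results of Section~\ref{sec:main} are theirs, as is the only earlier proof that
we know. We keep their idea of locating the binding constraint through the
ratio of attacked to honest output, and we solve the same two quadratics for
$a_{\max}$ and $\lambda_c$. We replace their analysis of the profit and their
separate arguments for intervals $(0,u]$.

A second line studies victims of known size. Zhou et al.\ \cite{Zhou21} analyze
the attack on constant-product pools. Heimbach and Wattenhofer
\cite[Lemma~2 and proof of Theorem~2]{HW22} compute the largest admissible
front-run and its fee-free profit, which are the formulas of Theorem~A for
$\ell=u$. Kulkarni, Diamandis, and Chitra \cite[Section~2.3, equation~(6)]{KDC22}
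write the profit on a general curve as the victim's input minus the honest cost
of its output. This is our identity \eqref{eq:ledger} in other notation. They
use it, with the slippage limit binding, to bound the profit in terms of
curvature. Park \cite{Park23} and Macpherson \cite{Mac23} show that profitable
sandwiches exist under general invariant-based pricing rules. Our contribution
is to observe that the identity and one comparison of unwinds supply every fact
about profit that the hidden-size theorem needs.

Other work examines private order flow in practice. Gogol et al.\ \cite{Gogol26}
study rollups on which the attacker cannot be sure of the execution order, and
Heimbach et al.\ \cite{HSOT26} measure attacks on protected transactions. We use
no result from any of these papers as a black box.

\section{Preliminaries and Model}

\subsection{Constant-Product Pools and Sandwiches}

The pool starts at $(X,Y)$ with $X,Y>0$, charges no fee, and keeps its reserves
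$(x,y)$ on the curve $xy=XY$. Selling $\eta$ units of token $Y$ at the state
$(x,y)$ thus returns
\begin{equation}
\frac{x\eta}{y+\eta}
\label{eq:sell}
\end{equation}
units of token $X$. The victim pays $q>0$ units of token $X$. Its honest output
$h(q)$ and its output $v(a,q)$ after a front-run of size $a\ge0$ are
\begin{equation}
h(q)=\frac{Yq}{X+q},
\qquad
v(a,q)=\frac{XY}{X+a}-\frac{XY}{X+a+q}=\frac{XYq}{(X+a)(X+a+q)}.
\label{eq:outputs}
\end{equation}
The front-run buys $h(a)$ units of token $Y$, and the unwind sells them right
after the victim's swap. The \emph{gross profit} $\pi(a,q)$ is the proceeds of
the unwind minus $a$. It is defined for all $a\ge0$ and $q>0$ by letting all
three swaps execute. In particular $\pi(0,q)=0$.

\subsection{Leakage Signals}

A public signal reveals an interval $I$ containing $q$. Either $I=[\ell,u]$ with
$0<\ell\le u$, or $I=(0,u]$, in which case we put $\ell=0$. The tolerance
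$\tau\in(0,1)$ is public, and all traders hold the same posterior $\mu$ on $I$.
Every statement below concerns one fixed signal, so the map from sizes to
signals plays no further role.

\begin{definition}[Admissibility]
A front-run $a\ge0$ is \emph{admissible for $q$} if $v(a,q)\ge(1-\tau)h(q)$. The
\emph{robustly admissible set} $\Aset(I)$ consists of the front-runs that are
admissible for all $q\in I$.
\end{definition}

\subsection{Execution-Rights Auction}

After the signal, each of $m\ge2$ risk-neutral traders simultaneously abstains
or submits a \emph{bundle} $(a,b)$ with $a\in\Aset(I)$ and bid $b\ge0$. The
highest bid wins, under any deterministic tie-breaking rule. The winner pays $b$
to the auctioneer, bears a cost $c\ge0$, and has net payoff $\pi(a,q)-b-c$. The
other traders get $0$. \emph{Equilibrium} means pure-strategy perfect Bayesian
equilibrium. After a fixed signal this is a pure Nash equilibrium of the bidding
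game, with payoffs averaged over $\mu$.

\section{Main Results}
\label{sec:main}

The statements are numbered as in \cite{LLL26}.

\begin{theorem}[Robust admissibility]
\label{thm:adm}
For both kinds of interval, a front-run $a\ge0$ lies in $\Aset(I)$ if and only
if
\begin{equation}
(X+a)(X+a+\ell)\le\frac{X(X+\ell)}{1-\tau}.
\label{eq:adm}
\end{equation}
Thus $\Aset(I)=[0,a_{\max}]$, where
\begin{equation}
a_{\max}=\frac12\left(\sqrt{(2X+\ell)^2+\frac{4\tau X(X+\ell)}{1-\tau}}
-(2X+\ell)\right).
\label{eq:amax}
\end{equation}
For $\ell=0$ this equals $X\bigl((1-\tau)^{-1/2}-1\bigr)$.
\end{theorem}

\begin{theorem}[Optimal size and robust value]
\label{thm:opt}
Let $\mu$ be any posterior on $I$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $a,q>0$, the profit $\pi(a,q)$ increases strictly in each variable.
\item On $\Aset(I)$, the front-run $a_{\max}$ is the only maximizer of
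$\pi(a,q)$ for each $q\in I$, of $\E_\mu[\pi(a,q)]$, and, when $\ell>0$, of
$\min_{q\in I}\pi(a,q)$.
\item When $\ell>0$,
\[
W(I):=\max_{a\in\Aset(I)}\min_{q\in I}\pi(a,q)
=\pi(a_{\max},\ell)=\frac{\tau\ell(X+\ell)}{X+\tau\ell}.
\]
\item The best expected profit is
$V_\mu(I):=\max_{a\in\Aset(I)}\E_\mu[\pi(a,q)]=\E_\mu[\pi(a_{\max},q)]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Leakage threshold]
\label{thm:thr}
Let $\ell>0$ and $c\ge0$. Some bundle has positive net payoff at every $q\in I$
exactly when $W(I)>c$, and this happens exactly when
\[
\ell>\lambda_c:=\frac12\left(\sqrt{(X-c)^2+\frac{4cX}{\tau}}-(X-c)\right).
\]
\end{theorem}

\begin{corollary}[No positive lower bound]
\label{cor:perfect}
The value $W([\ell,u])$ tends to $0$ as $\ell\downarrow0$. If $I=(0,u]$ and
$c>0$, no bundle has positive net payoff at every $q\in I$.
\end{corollary}

\begin{theorem}[Auction equilibrium]
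\label{thm:pbe}
For either kind of interval, put $R=V_\mu(I)-c$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $R<0$, all traders abstain in every equilibrium. If $R=0$, it is an
equilibrium for all to abstain, and in any equilibrium with an attack the
auctioneer and all traders have expected payoff $0$.
\item If $R>0$, the winning bundle in every equilibrium is $(a_{\max},R)$. The
auctioneer receives $R$, and every trader has expected payoff $0$.
\end{enumerate}
\end{theorem}

\section{Proof Overview}

One lemma contains all that we need to know about the profit. Complete proofs
are in Appendix~\ref{app:main}.

\begin{lemma}[Profit by accounting]
\label{lem:ledger}
For $a\ge0$ and $q>0$,
\begin{equation}
\pi(a,q)=X+q-\frac{XY}{Y-v(a,q)}.
\label{eq:ledger}
\end{equation}
The profit increases strictly in $a$, increases strictly in $q$ when $a>0$, and
satisfies $0\le\pi(a,q)<q$.
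\end{lemma}

The two monotonicity claims look at the pool at different moments. To vary $a$,
we look after the unwind, when the front-run affects the state only through $v$.
To vary $q$, we look before the unwind, when the amount to be sold is already
fixed. In each view the change has an evident sign.

Admissibility is read off the product $h/v=(1+a/X)(1+a/(X+q))$, which rises with
$a$ and falls with $q$. The worst case for feasibility and the worst case for
profit are therefore both at $q=\ell$. At $a=a_{\max}$ that victim receives
exactly $(1-\tau)h(\ell)$, so \eqref{eq:ledger} gives the value without using
the formula for $a_{\max}$. Table~\ref{tab:compare} lists the steps that change.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of Theorem~A and its version for $(0,u]$.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{LLL26} & Proof here\\
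\midrule
Profit & compose three swaps into one fraction & count the final reserves\\
Growth in $a$ & quotient rule and a cancellation & the victim receives less\\
Growth in $q$ & quotient rule and an expansion & the unwind fetches more\\
Value & two identities on the boundary & substitute $v=(1-\tau)h(\ell)$\\
Smallest victim binds & differentiate $v/h$ & inspect $h/v$\\
$\Aset((0,u])$ & two separate inclusions & same argument as for $[\ell,u]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions and Boundary Cases}

Replace the hyperbola by a fee-free trading curve $y=f(x)$, where
$f:(0,\infty)\to(0,\infty)$ is continuously differentiable, strictly decreasing,
and strictly convex. The \emph{marginal rate} $g=-f'$ is then positive and
strictly decreasing. The pool starts at $(X,f(X))$, the outputs are
$h(q)=f(X)-f(X+q)$ and $v(a,q)=f(X+a)-f(X+a+q)$, and profit and admissibility
are defined as before.

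\begin{proposition}[Convex trading curves]
\label{prop:general}
Let $f$ be such a curve.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The profit increases strictly in $a\ge0$, and strictly in $q$ when $a>0$.
\item The equality $\Aset([\ell,u])=\Aset([\ell,\ell])$ holds for all $X>0$,
$\tau\in(0,1)$, and $0<\ell\le u$ if and only if $\log g$ is convex.
\item Suppose $\log g$ is convex and $I=[\ell,u]$ with $\ell>0$. Then $\Aset(I)$
is a compact interval, its right endpoint is the only maximizer of pointwise,
expected, and worst-case profit, and
\begin{equation}
W(I)=X+\ell-f^{-1}\bigl(\tau f(X)+(1-\tau)f(X+\ell)\bigr).
\label{eq:generalW}
\end{equation}
For each $c\ge0$ there is a threshold $\lambda\in[0,c/\tau]$, determined by $f$,
$X$, $\tau$, and $c$, such that $W(I)>c$ exactly when $\ell>\lambda$.
\end{enumerate}
\end{proposition}

Parts (i) and (iii) follow the constant-product proof, and part (ii) writes
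$v/h$ as a running average; see Appendix~\ref{app:ext}.

\begin{example}[Both cases occur]
A weighted pool has $f(x)=kx^{-w}$ with $k,w>0$. Its marginal rate is
log-convex, and
\[
W(I)=X+\ell-X\bigl(\tau+(1-\tau)(1+\ell/X)^{-w}\bigr)^{-1/w}.
\]
For $f(x)=\arctan(1/x)$, on the other hand, $\log g(x)=-\log(1+x^2)$ is strictly
concave on $(0,1)$. So for some initial state and tolerance, a front-run that a
small victim accepts makes a larger victim cancel.
\end{example}

\section{Open Problems}

The argument leaves two cases untreated.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Swap fees.} With a fee, the victim's input and output no longer
determine the profit through \eqref{eq:ledger}, and the largest admissible
front-run need not be optimal \cite{HW22}. Is there an equally short derivation
of the exact threshold?
\item \textbf{Rates that are not log-convex.} The least profitable victim is
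still the smallest one, but a different victim may limit the front-run. Which
leaked intervals then guarantee a profit above $c$?
\end{enumerate}

\appendix

\section{Deferred Proofs for the Main Results}
\label{app:main}

\subsection{Structural lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
The attacker sells back all the token $Y$ it bought, so the pool ends with $Y-v$
units of token $Y$ and hence $XY/(Y-v)$ units of token $X$. The pool and the
victim together supplied $X+q$ units of token $X$, and what is not left in the
pool is the attacker's gain. This is \eqref{eq:ledger}.

Raising $a$ strictly lowers $v$ by \eqref{eq:outputs}, so it strictly raises
\eqref{eq:ledger}. In particular $\pi(a,q)\ge\pi(0,q)=0$, while $v>0$ gives
$\pi(a,q)<q$.

For fixed $a>0$, the unwind sells the fixed amount $\eta=h(a)>0$ at the state
$x=X+a+q$, $y=XY/x$. Raising $q$ raises $x$ and lowers $y$, so it strictly
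raises the proceeds \eqref{eq:sell}.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
By \eqref{eq:outputs}, $a$ is admissible for $q$ exactly when
\[
\frac{h(q)}{v(a,q)}=\Bigl(1+\frac aX\Bigr)\Bigl(1+\frac a{X+q}\Bigr)
\le\frac1{1-\tau}.
\]
The product is continuous and nonincreasing in $q\ge0$. Its supremum over $I$ is
therefore its value at $q=\ell$, also when $\ell=0$, which gives \eqref{eq:adm}.
That value grows strictly from $1$ to $\infty$ with $a$. So $\Aset(I)$ runs from
$0$ to the positive $a$ that makes \eqref{eq:adm} an equality. The equality
reads $a^2+(2X+\ell)a=\tau X(X+\ell)/(1-\tau)$, with positive root
\eqref{eq:amax}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Lemma~\ref{lem:ledger} gives (a). It also shows that the expectations are finite
and that $\min_{q\in I}\pi(a,q)=\pi(a,\ell)$ when $\ell>0$. Each objective in
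(b) is thus strictly increasing in $a$, which proves (b) and (d). For (c), the
constraint is tight at $(a_{\max},\ell)$, so there $v=(1-\tau)Y\ell/(X+\ell)$
and $Y-v=Y(X+\tau\ell)/(X+\ell)$. By \eqref{eq:ledger},
\[
W(I)=\pi(a_{\max},\ell)=X+\ell-\frac{X(X+\ell)}{X+\tau\ell}
=\frac{\tau\ell(X+\ell)}{X+\tau\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
The best worst-case net payoff is $W(I)-c$, attained by the bundle
$(a_{\max},0)$. It is positive exactly when $\ell^2+(X-c)\ell-cX/\tau>0$. This
quadratic is nonpositive at $0$, so at $\ell>0$ it is positive exactly when
$\ell$ exceeds its larger root, which is $\lambda_c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}]
Since $0\le\pi(a,q)<q$, we have $0\le W([\ell,u])<\ell$, and on $(0,u]$ every
bundle loses money at $q=\min\{c,u\}$.
\end{proof}

\subsection{Execution auction equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:pbe}]
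If a bundle $(a,b)$ wins in an equilibrium, then
\[
R\le b\le\E_\mu[\pi(a,q)]-c\le R.
\]
The first inequality holds because otherwise one of the other $m-1\ge1$ traders
would win and gain with $(a_{\max},(b+R)/2)$. The second holds because the
winner could abstain, and the third by the definition of $R$. So all three are
equalities. Hence $R=b\ge0$, every trader expects $0$, and $a=a_{\max}$ by
Theorem~\ref{thm:opt}(b).

If all traders abstain, the best bundle to deviate to is $(a_{\max},0)$, worth
$R$. So this profile is an equilibrium exactly when $R\le0$. These two facts
give (a) and (b).
\end{proof}

\section{Deferred Proofs for Extensions}
\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
For (i), the final reserve of token $Y$ is $f(X)-v=f(X+a+q)+h(a)$. It lies
between $f(X+a+q)$ and $f(X)$, so it is in the range of $f$. Counting tokens as
in Lemma~\ref{lem:ledger} gives
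\begin{equation}
\pi(a,q)=X+q-f^{-1}\bigl(f(X)-v(a,q)\bigr).
\label{eq:generalledger}
\end{equation}
The output $v(a,q)=\int_X^{X+q}g(x+a)\,dx$ decreases strictly in $a$, so $\pi$
increases strictly in $a$. For $a>0$, the unwind returns
$f^{-1}(y)-f^{-1}(y+h(a))$ with $y=f(X+a+q)$. Since $f^{-1}$ is strictly convex,
this amount grows strictly as $y$ falls, that is, as $q$ grows.

For (ii), the front-run $0$ is always admissible, so fix $X,a>0$ and put
$r(q)=v(a,q)/h(q)\in(0,1)$. If $r$ is nondecreasing, admissibility for $\ell$
implies admissibility on $[\ell,u]$. If $r(u)<r(\ell)$ for some $\ell<u$, the
implication fails at $\tau=1-r(\ell)$. So the equality in (ii) always holds if
and only if $r$ is nondecreasing for all $X,a>0$.

We now use the standard argument behind the monotone form of l'H\^opital's
rule. Put $\rho(x)=g(x+a)/g(x)$. Then $r(q)$ is the average of $\rho$ over
$[X,X+q]$ with weight $g$, and
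\[
\lim_{q\downarrow0}r(q)=\rho(X),
\qquad
r'(q)=\frac{g(X+q)}{h(q)}\bigl(\rho(X+q)-r(q)\bigr).
\]
If $\log g$ is convex, then $\rho$ is nondecreasing, so $\rho(X+q)\ge r(q)$ and
$r'\ge0$. Conversely, if $r$ is nondecreasing, then
$\rho(X+a)\ge r(a)\ge\rho(X)$, that is, $g(X)g(X+2a)\ge g(X+a)^2$. When this
holds for all $X,a>0$, the continuous function $\log g$ is midpoint convex and
hence convex.

For (iii), $f$ has a finite limit at infinity, so $v(a,\ell)$ falls continuously
and strictly from $h(\ell)$ to $0$ as $a$ grows. Let $a_\ell>0$ solve
$v(a_\ell,\ell)=(1-\tau)h(\ell)$. By (ii), $\Aset(I)=[0,a_\ell]$. By (i), the
worst case is at $q=\ell$ and $a_\ell$ is the only maximizer of each objective.
Evaluating \eqref{eq:generalledger} at $(a_\ell,\ell)$ gives
\eqref{eq:generalW}.

This value is continuous in $\ell$. It is also strictly increasing: if
$\ell'>\ell$, then $a_\ell$ is admissible for $\ell'$ by (ii) and earns strictly
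more there by (i). Finally, convexity gives
\[
f(X+(1-\tau)\ell)\le\tau f(X)+(1-\tau)f(X+\ell)<f(X),
\]
so $\tau\ell\le W(I)<\ell$. Hence $\ell\mapsto W(I)$ is an increasing bijection
of $(0,\infty)$. We take $\lambda$ to be the preimage of $c$, or $0$ if $c=0$,
and the lower bound on $W(I)$ gives $\lambda\le c/\tau$.
\end{proof}

\end{document}
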